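# Universality of Subtended Angles and Nonexistence of a Finite Henneberg Construction for Weak Rigidity in 3-dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study generic frameworks with distance and subtended-angle constraints in $\mathbb R^d$, $d\ge3$. We prove that every nonconstant homogeneous rational function of the squared distances, with rational coefficients, can be imposed locally as an exact constraint by subtended angles and at most one distance on a larger vertex set. The added vertices are generic, so no special length, angle or incidence is used. We apply this result to local formation control with auxiliary agents. We then show that minimally weakly rigid graphs have no finite Henneberg construction: no finite set of local replacement rules, each preserving minimal weak rigidity wherever it applies, generates them all from finitely many base graphs. The rules may split vertices and may have several premises. Finally, we prove that no algorithm decides whether a given rule preserves minimal weak rigidity.

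## I. INTRODUCTION

Weak rigidity theory specifies the shape of a formation by distances and subtended angles. In its first form [1], both legs of every angle are edges, so the law of cosines turns each angle into a distance. Kwon, Trinh, Oh, Zhao and Ahn [2] dropped this requirement in the plane by introducing the weak rigidity matrix. They also proposed a modified Henneberg construction for growing minimally weakly rigid planar formations, and they began the three-dimensional theory by converting angles to distances. The rank test in $\mathbb R^3$ was established in [3]. Related theories treat angles alone [4], inner products [5], signed volumes [6] and dihedral angles [7].

Two questions arise from [2]. What can angles express in space when their legs are not edges? And is there a Henneberg construction that produces all minimally weakly rigid spatial formations?

For distance constraints in the plane, two operations generate all minimally rigid graphs. In space, the standard operations are vertex addition, edge splitting, X-replacement, double V-replacement and vertex splitting [8]–[10]. The validity of spatial extensions has been studied through the motions of the attachment vertices [11], and a polynomial-time test for generic distance rigidity in $\mathbb R^3$ has recently appeared [12]. For angles, extension operations are given in [2], [4], [13], [14]. Those of [13] were observed to be insufficient, which leaves open whether a longer list would suffice.

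The contributions of this paper hold for generic configurations in every fixed dimension $d\ge3$.

First, every nonconstant homogeneous rational function of the squared distances, over $\mathbb Q$, can be imposed by angles and at most one distance, using auxiliary vertices (Theorem III.1). Thus the constraints of [5]–[7] can all be simulated locally within weak rigidity theory. The closest earlier results are Kempe's universality theorem and its modern forms [15]–[17], from which we take the idea of assembling arithmetic from small mechanisms. Those constructions need exact coincidences, such as the equal sides of a parallelogram. Here no coincidence is available, and the generic parameters of the auxiliary vertices must cancel.

Second, the gradient law of [2] therefore stabilizes, locally and with auxiliary agents, any independent family of such constraints at a generic target (Theorem IV.1).

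Third, no finite set of valid local rules generates all minimally weakly rigid graphs from finitely many base graphs (Theorem V.1). The form of rule that we allow includes each of the standard operations named above.

Finally, validity of a local rule is undecidable (Theorem VI.1).

Section II reviews weak rigidity. Section III proves universality, and Section IV applies it to formation control. Sections V and VI prove the two results on Henneberg constructions. Section VII concludes.

*Preliminaries and Notations:* Fix $d\ge3$. A graph $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ has edges $(i,j)\in\mathcal E$ and angles $(k,i,j)\in\mathcal A$. The latter denotes the angle $\theta^k_{ij}$ subtended at $k$, whose legs need not be edges. Edges and angles are called *constraints*. We regard a graph as a list of constraints, counted with multiplicity, and write $|\mathcal G|$ for their number.

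A configuration $p=(p_i)_{i\in\mathcal V}$ in $\mathbb R^d$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Configurations are generic unless stated otherwise. For a velocity $v=(v_i)$ and a function $f$, write $\dot f=\nabla f(p)\,v$, and call $f$ *stationary* if $\dot f=0$. For any pair $e=ij$ of distinct vertices, put
$$z_e=z_{ij}=p_i-p_j,\qquad \lambda_e=\frac{z_e^\top\dot z_e}{\|z_e\|^2}.$$
A velocity $v_i=(sI+\Omega)p_i+b$ with $\Omega$ skew-symmetric is an *infinitesimal similarity*. It is a *rigid motion* if $s=0$.

## II. BACKGROUND ON GENERIC WEAK RIGIDITY

The weak rigidity matrix $R_W(p)$ is the Jacobian of the functions $\|z_{ij}\|^2$ for $(i,j)\in\mathcal E$ and $\cos\theta^k_{ij}$ for $(k,i,j)\in\mathcal A$ [2], [3]. Its null vectors are the *motions* of the graph.

**Definition II.1.** A graph is *weakly rigid* if all its motions at a generic configuration are rigid motions. It is *minimally weakly rigid* if, in addition, the rows of $R_W$ are independent.

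By the argument of Asimow and Roth [18] (see also [3]), weak rigidity means that the constraints determine a generic configuration locally up to congruence.

**Lemma II.1.** For three or more generic points, the following are equivalent: all subtended angles are stationary; all $\lambda_{ij}$ are equal; the velocity is an infinitesimal similarity.

*Proof:* The angles and the side ratios of a nondegenerate triangle are smooth functions of each other. This gives the first equivalence. If all $\lambda_{ij}$ equal $s$, then $v-sp$ keeps all distances stationary and is therefore a rigid motion. The converse is clear. ∎

**Definition II.2.** A *measurement* on a vertex set $U$ is a function $P/Q$, where $P$ and $Q$ are homogeneous polynomials over $\mathbb Q$ in the squared distances of $U$. Its *degree* is $\deg P-\deg Q$. A *system* is a finite list of measurements. For $|U|\ge d+1$, a system is a *basis* if it has $d|U|-d(d+1)/2$ members and their gradients are generically independent.

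Examples of measurements are inner products $z_e^\top z_f$, squared volumes, and squared cosines of subtended or dihedral angles. At a generic configuration, squaring a function does not change its local level sets.

We identify an edge with $\|z_{ij}\|^2$ and an angle with $\cos^2\theta^k_{ij}$. A graph with at least $d+1$ vertices is then minimally weakly rigid exactly when it is a basis. All gradients have entries in $\mathbb Q(p)$. Hence their ranks are computable and are the same at all generic configurations.

## III. UNIVERSALITY OF SUBTENDED ANGLES

### A. Elementary Constraints

Consider homogeneous linear equations in the velocities of a vertex set $S$, with coefficients depending only on the positions of $S$. We call them *enforceable* if there is a set of angles on some $S\cup Y$ whose motions, at every generic configuration, restrict to exactly the solutions of the equations.

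Enforceable equations can be imposed simultaneously, by using disjoint sets $Y$. We may also impose enforceable equations involving new vertices and then eliminate the new velocities. If the resulting condition does not depend on the new positions, it is enforceable.

**Lemma III.1.** For arbitrary pairs $e,f,g,e_1,\dots,e_4$, the following conditions are enforceable:

- (a) $\lambda_e=\lambda_f$;
- (b) the cosine of the angle between $z_e$ and $z_f$ is stationary;
- (c) $(z_e^\top z_f)^{\displaystyle\cdot}=(\lambda_e+\lambda_g)\,z_e^\top z_f$;
- (d) $\lambda_{e_1}+\lambda_{e_2}=\lambda_{e_3}+\lambda_{e_4}$.

*Proof:* (a) First let $e=ij$ and $f=jk$ with $i\ne k$. Take a new vertex $m$ and impose all angles of the triangles $ijm$ and $jkm$. By Lemma II.1, they say that
$$\lambda_{ij}=\lambda_{im}=\lambda_{jm}=\lambda_{km}=\lambda_{jk}.$$
If $\lambda_{ij}=\lambda_{jk}$, these equations can be solved for $v_m$, because $z_{im},z_{jm},z_{km}$ are independent when $d\ge3$.

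For disjoint pairs $ij$ and $kl$, impose $\lambda_{ij}=\lambda_{jm}=\lambda_{mk}=\lambda_{kl}$ with $m$ new, and eliminate $v_m$.

(b) Only disjoint pairs need an argument. Take a path $w_0,\dots,w_{d+2}$ with $e=w_0w_1$, $f=w_{d+1}w_{d+2}$ and $w_2,\dots,w_d$ new. Complete each pair $w_kw_{k+1}$ to a $d$-simplex $\Delta_k$ with further new vertices. Impose all angles of each simplex. Also impose all angles at $w_{k+1}$ between a side of $\Delta_k$ and a side of $\Delta_{k+1}$. This imitates a chain of prismatic joints.

By Lemma II.1, the sides of $\Delta_k$ satisfy $\dot z=(s_kI+\Omega_k)z$. Let $b$ and $b'$ be unit vectors along sides of $\Delta_k$ and $\Delta_{k+1}$ at their common vertex. The derivative of $b^\top b'$ is $b'^\top(\Omega_k-\Omega_{k+1})b$. Both $b$ and $b'$ range over bases of $\mathbb R^d$, so the angles at the common vertex say exactly that $\Omega_k=\Omega_{k+1}$. Hence all $\Omega_k$ are equal, which implies (b).

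Conversely, suppose (b) holds. The unit vectors along $z_e$ and $z_f$ are independent and have a stationary Gram matrix. So there is one skew-symmetric $\Omega$ with
$$\dot z_e=(\lambda_eI+\Omega)z_e,\qquad \dot z_f=(\lambda_fI+\Omega)z_f.$$
The $d$ middle sides of the path form a basis of $\mathbb R^d$. We can therefore choose $s_1,\dots,s_d$ with
$$\sum_{k=1}^d(s_kI+\Omega)z_{w_kw_{k+1}}=v_{w_1}-v_{w_{d+1}}.$$
Together with $s_0=\lambda_e$ and $s_{d+1}=\lambda_f$, this defines compatible infinitesimal similarities of all the simplices, and hence a motion.

(c) If $e=f$, this is (a). Otherwise let $f=ij$ and take a new vertex $m$. Impose $\lambda_{im}=\lambda_g$ and $\lambda_{mj}=\lambda_g$, and impose (b) for $(e,im)$ and for $(e,mj)$. Given the first two equations, the last two are
$$(z_e^\top z_{im})^{\displaystyle\cdot}=(\lambda_e+\lambda_g)z_e^\top z_{im},\qquad (z_e^\top z_{mj})^{\displaystyle\cdot}=(\lambda_e+\lambda_g)z_e^\top z_{mj}.$$
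Their sum is (c). Conversely, the first three equations can be solved for $v_m$, since $z_{im},z_{mj},z_e$ are independent. The fourth then follows from (c).

(d) Take pairs $e,f$ on four new vertices. Impose $\lambda_e=\lambda_{e_1}$ and $\lambda_f=\lambda_{e_3}$. Impose (c) for $(e,f,e_2)$ and for $(f,e,e_4)$. Then both sides of (d) equal the logarithmic derivative of $z_e^\top z_f$. The converse holds because $\|z_e\|^2$, $\|z_f\|^2$ and $z_e^\top z_f$ have independent gradients. ∎

### B. Addition and Multiplication

Introduce a *frame* of new vertices $o,a_1,\dots,a_d$. In this subsection only velocities vanishing on the frame are considered, and enforceability is understood accordingly. Put $q_i=p_i-p_o$ and $u_k=q_{a_k}$. A *Gram entry* is a function $q_i^\top q_j$ with $i,j\ne o$.

A *rate* is a quantity $\lambda_e$. The rate $\lambda_{oa_1}$ is zero, and a new vertex $r$ supplies a *new rate* $\lambda_{or}$ that can take any value. By Lemma III.1(d), a new rate can be set equal to any integer combination of rates. We therefore use such combinations as rates.

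For a rate $s$ and a scalar or vector function $F$, define
$$D_sF=\dot F-sF.$$
This operator is linear in $F$ and satisfies
$$D_{s+t}(F^\top F')=(D_sF)^\top F'+F^\top D_tF'.\tag{1}$$
Taking $\lambda_g=s-\lambda_e$ in Lemma III.1(c) shows that
$$D_s(z_e^\top z_f)=0\tag{2}$$
is enforceable for all pairs $e,f$ and every rate $s$.

**Lemma III.2.** For Gram entries $X,X',X''$ and a rate $s$, each of the following equations is enforceable:
$$D_sX=0,\qquad D_sX=D_sX',\qquad D_sX=D_sX'+D_sX''.$$

*Proof:* The first equation is a case of (2). So is $D_s(q_i^\top q_j)=D_s(q_i^\top q_l)$ for $j\ne l$. For $i\ne k$, take a new vertex $m$ and impose
$$D_s(q_i^\top q_j)=D_s(q_i^\top q_m)=D_s(q_k^\top q_m)=D_s(q_k^\top q_l).$$
Since $q_i$ and $q_k$ are independent, the two middle terms can be chosen freely. This gives the second equation.

For the third, take new vertices $m,m'$. Set the values of $D_s$ on
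$$u_1^\top q_m,\quad u_2^\top q_m,\quad u_1^\top q_{m'},\quad u_2^\top q_{m'}$$
equal to $D_sX$, $D_sX'$, $D_sX''$ and $0$, respectively. These four equations can always be solved for $v_m$ and $v_{m'}$. Now impose (2) on $(u_1-u_2)^\top(q_m-q_{m'})$. ∎

Call a function $F$ *readable* if $D_sX=D_sF$ is enforceable for every rate $s$ and every Gram entry $X$. By Lemma III.2, Gram entries and $0$ are readable. If $F$ is readable, then $D_sF$ can be stored as $D_s(u_1^\top q_m)$ at a new vertex $m$. It follows that $D_sF=0$ is enforceable, and that sums and differences of readable functions are readable.

The next lemma is the main step. Its construction contains an unknown generic factor $\mu$, which is used twice and cancels.

**Lemma III.3.** If $F_1,F_2,F_3$ are readable and nonzero, then $F_1F_2/F_3$ is readable.

*Proof:* Let $s$ and $X$ be given. Let $u^*$ be the vector with $u_1^\top u^*=1$ and $u_k^\top u^*=0$ for $k\ge2$. Take new rates $\alpha,\beta,t$ and new vertices $m,r,r'$, and put $s'=s-\alpha+\beta$. Impose
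$$D_\alpha F_1=0,\qquad D_\beta F_3=0,\qquad D_tq_m=0,\tag{3}$$
$$D_{s'-t}\,q_r=(D_{s'-t}F_3)\,u^*,\qquad D_{s-t}\,q_{r'}=(D_{s-t}F_1)\,u^*,\tag{4}$$
$$D_{s'}(q_m^\top q_r)=D_{s'}F_2,\qquad D_s(q_m^\top q_{r'})=D_sX.\tag{5}$$
All of these are enforceable. For the vector equations, take inner products with the stationary vectors $u_k$.

For every value of $t$, equations (3) and (4) determine $\alpha=\dot F_1/F_1$, $\beta=\dot F_3/F_3$ and $v_m,v_r,v_{r'}$. They impose nothing else. The number $\xi=\alpha-s+t$ is thus free, and
$$D_{s'-t}F_3=\xi F_3,\qquad D_{s-t}F_1=\xi F_1.$$
Put $\mu=q_m^\top u^*\ne0$. By (1), equations (5) become
$$\mu\xi F_3=D_{s'}F_2,\qquad \mu\xi F_1=D_sX.$$
Eliminating $\xi$ leaves exactly
$$D_sX=\frac{F_1}{F_3}\bigl(\dot F_2+(\alpha-\beta-s)F_2\bigr)=D_s\!\left(\frac{F_1F_2}{F_3}\right).$$
This is the required equation. ∎

### C. The Universality Theorem

**Definition III.1.** Let $f$ be a nonconstant measurement on $U$, where $|U|\ge d+1$. A *gadget* for $f$ is a graph on $U\cup Y$ with exactly $d|Y|+1$ constraints and the following property. At generic configurations, restriction to $U$ is a bijection from its motions onto $\{v:\dot f=0\}$.

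**Theorem III.1.** Let $d\ge3$. Every nonconstant measurement $f$ on at least $d+1$ vertices has a gadget, which can be computed from $f$. The gadget has no edge if $f$ has degree zero, and exactly one edge otherwise.

*Proof:* Let $\delta$ be the degree of $f$, and put $g=\|u_1\|^2$. By Lemmas III.2 and III.3, the functions $F/g$ with $F$ readable form a field. This field contains every $\|z_{ij}\|^2/g$, so it contains $f/g^\delta$. Hence $D_0(g^{1-\delta}f)=0$ is enforceable. With the frame at rest, this equation is $\dot f=0$.

Take the angles that enforce it and add all angles of the frame. If $\delta\ne0$, add also the edge $oa_1$. By Lemma II.1, the motions of this graph are the sums of a motion with the frame at rest and an infinitesimal similarity. The similarity must be a rigid motion when $\delta\ne0$, so in both cases it keeps $f$ stationary. Thus the motions restrict to exactly $\{v:\dot f=0\}$.

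Suppose a nonzero motion $w$ vanishes on $U$. It is not an infinitesimal similarity, since $U$ affinely spans $\mathbb R^d$. By Lemma II.1, it changes some angle. Add that angle to the graph. The set of restrictions is unchanged, because every old motion can be corrected by a multiple of $w$. After finitely many such steps, restriction is injective.

Finally, delete redundant constraints until the rows are independent. The motion space has dimension $d|U|-1$, so $d|Y|+1$ constraints remain. If $\delta\ne0$, the edge remains, since scaling changes $f$. Every step is effective. ∎

Replacing a measurement by a gadget preserves the dimension of the motion space and adds $d$ constraints per new vertex. This gives the following result.

**Corollary III.1.** Replace a member of a system by a gadget whose auxiliary vertices are new. The resulting system is a basis if and only if the original system is a basis.

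## IV. FORMATION CONTROL WITH GENERAL CONSTRAINTS

Let $f_1,\dots,f_k$ be measurements on $U$, $|U|\ge d+1$, with generically independent gradients. Let $\mathcal G$ be the union of their gadgets, with auxiliary agents $Y$. Fix a generic target $p^*$ on $U\cup Y$. Let $\mathbf e(p)$ be the vector of errors in the squared edge lengths and cosines of $\mathcal G$. The control law of [2] is
$$\dot p=-R_W(p)^\top\mathbf e(p).\tag{6}$$

**Lemma IV.1.** Restriction to $U$ maps a neighborhood of $p^*$ in $\{\mathbf e=0\}$ diffeomorphically onto a neighborhood of $p^*|_U$ in the level set $\{f_j=f_j(p^*),\ j=1,\dots,k\}$.

*Proof:* At $p^*$, the matrix $R_W$ has $d|Y|+k$ rows and nullity $d|U|-k$. So it has full row rank, and $\{\mathbf e=0\}$ is locally a manifold whose tangent vectors are the motions.

Each $\nabla f_j$ lies in the row space at generic points. By continuity and constant rank, this holds at all points near $p^*$. Thus each $f_j$ is locally constant on the manifold. At $p^*$, restriction is an isomorphism between the two tangent spaces, and the inverse function theorem applies. ∎

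For example, the affine coordinates $(x,y,z)$ of an agent relative to a tetrahedron are measurements of degree zero. So for every nonconstant $P\in\mathbb Q[x,y,z]$, there is an angle-only formation in which the tetrahedron keeps its shape and the agent sweeps an open piece of a level surface of $P$. A small perturbation of the whole formation may change the level, but it does not change the polynomial.

**Theorem IV.1.** If $p(0)$ is sufficiently close to the generic target $p^*$, then along (6) each $f_j(p(t))$ converges exponentially to $f_j(p^*)$.

*Proof:* We use the standard local argument, as in [3]. Choose a closed ball around $p^*$ on which Lemma IV.1 applies, $R_WR_W^\top\succeq\sigma I$ with $\sigma>0$, and $\|R_W\|\le L$. Inside the ball,
$$\|\mathbf e(t)\|\le e^{-\sigma t}\|\mathbf e(0)\|,\qquad \|\dot p\|\le Le^{-\sigma t}\|\mathbf e(0)\|.$$
A trajectory starting close enough to $p^*$ therefore stays in the ball and converges exponentially to a point with $\mathbf e=0$. At that point, $f_j=f_j(p^*)$ by Lemma IV.1. ∎

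## V. NONEXISTENCE OF A FINITE HENNEBERG CONSTRUCTION

### A. Local Rules

**Definition V.1.** A *local rule* consists of a graph $\mathcal H$, a subset $B$ of its vertices, and graphs $\mathcal H_1,\dots,\mathcal H_l$, $l\ge1$, with maps $\kappa_\nu:B\to\mathcal V(\mathcal H_\nu)$.

A *context* is a graph $\mathcal C$ whose vertex set $U$ consists of $B$ and new vertices. No constraint of $\mathcal C$ may contain two vertices of $B$ that have the same image under some $\kappa_\nu$. A superscript $\nu$ denotes the result of substituting $\kappa_\nu(b)$ for every $b\in B$.

The graphs $\mathcal C^\nu\cup\mathcal H_\nu$ are the *premises*, and $\mathcal C\cup\mathcal H$ is the *conclusion*. The rule is *valid* if, in every context, the conclusion is minimally weakly rigid whenever all premises are.

Vertex addition, edge splitting, X-replacement and extensions of the kind proposed in [2] have one premise and an injective $\kappa_1$. Double V-replacement has two premises. In vertex splitting, $\kappa_1$ identifies two vertices, and arbitrarily many constraints of the context may be divided between them. A rule may also delete vertices.

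Universality implies that a valid rule remains valid when its context consists of general measurements.

**Lemma V.1.** Consider a valid rule and the vertex set $U$ of a context, with $|U\setminus B|\ge d+1$. Let $\Psi$ be a system on $U$. Suppose that each member can be written with a denominator that does not become the zero function under any $\kappa_\nu$. If every $\Psi^\nu\cup\mathcal H_\nu$ is a basis, then $\Psi\cup\mathcal H$ is a basis.

*Proof:* We first replace each $f\in\Psi$ by measurements that contain at most one vertex of $B$ each.

Choose $o,a_1,\dots,a_d\in U\setminus B$ and define $q_i,u_k$ as before. These vertices are now allowed to move. Put
$$x_k(i)=u_k^\top q_i/\|u_1\|^2,\qquad \Gamma=(x_k(a_j))_{k,j}.$$
Then
$$\|z_{ij}\|^2=\|u_1\|^2\,(x(i)-x(j))^\top\Gamma^{-1}(x(i)-x(j)).$$
Hence $f=\|u_1\|^{2\delta}P/Q$, where $P,Q$ are integer polynomials in the coordinates $x_k(i)$, $i\ne o$, and no $Q^\nu$ is the zero function.

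A *new scalar* will mean the function $x_1(r)$ of a new vertex $r$, where the $d-1$ measurements $x_2(r),\dots,x_d(r)$ are added to the system. Given the velocities of $U$, the derivative of the scalar is free and determines $v_r$.

Take a new scalar $\tau$. Put $\sigma_0=\tau$ when treating $Q$, and $\sigma_0=\tau\|u_1\|^{-2\delta}$ when treating $P$. Consider a term $aX_1\cdots X_n$ of the polynomial being treated, where $a\in\mathbb Z$ and the $X_j$ are coordinates. Take new scalars $\sigma_1,\dots,\sigma_n,y_0,\dots,y_n$, and add the measurements
$$\frac{\sigma_jX_j}{\sigma_{j-1}},\quad \frac{y_{j-1}-X_jy_j}{\sigma_{j-1}}\quad(1\le j\le n),\qquad \frac{y_n-a}{\sigma_n}.\tag{7}$$
Write $s_j=\dot\sigma_j/\sigma_j$. The measurements (7) are stationary exactly when
$$s_j=s_{j-1}-\dot X_j/X_j,\qquad D_{s_{j-1}}y_{j-1}=X_jD_{s_j}y_j,\qquad D_{s_n}y_n=D_{s_n}a.$$
These equations determine the $2n+1$ new derivatives uniquely. By (1), they give
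$$D_{s_0}y_0=D_{s_0}(aX_1\cdots X_n).$$

For each of $Q$ and $P$, add the measurement $(\sum y_0)/\sigma_0$, where the sum runs over the terms. These two measurements say that $Q/\tau$ and $fQ/\tau$ are stationary. The first condition determines $\dot\tau$, and the second is then $\dot f=0$.

We have replaced $f$ by $d$ measurements per new vertex, plus one, and the motions correspond bijectively. So the replacement preserves the basis property in both directions. The same calculation holds after each substitution $\kappa_\nu$, since $Q^\nu$ and all $X_j^\nu$ are nonzero.

Now replace each new measurement by a gadget on the vertices that it involves, together with $o,a_1,\dots,a_d$. Each gadget contains at most one vertex of $B$, so the substitutions merely rename it. We obtain a context. By Corollary III.1, all its premises are bases. Its conclusion is a basis by validity, and undoing the replacements proves the lemma. ∎

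### B. A Special Position

We next construct a special position, in the spirit of White and Whiteley [19], that involves too many vertices for a small rule to detect.

Fix $K\ge1$ and an even $N\ge2K+2d+2$. A *marked graph* has $N$ distinct marked vertices $T=\{1,\dots,N\}$. For $i,j\in T$, define
$$z=\sum_{i=1}^N(-1)^ip_i,\qquad m_{ij}=\|z\|^2\|z_{ij}\|^2-(z^\top z_{ij})^2,\qquad \Phi=\sum_{i<j}\frac{z^\top z_{ij}}{m_{ij}}.$$

For $1\le w<N$, the *$w$-shift by $t$* adds $tz$ to both $p_w$ and $p_{w+1}$ and fixes all other points. It preserves $z$ and every $m_{ij}$. It adds $t\beta_w$ to $\Phi$, where
$$\beta_w=\|z\|^2\sum_{i<j}\frac{\chi_i-\chi_j}{m_{ij}}$$
and $\chi$ is the indicator of $\{w,w+1\}$.

Put $h_w=\Phi/\beta_w$, and let $\pi_w$ be the $w$-shift by $-h_w$. Thus $\pi_w$ moves a configuration onto the hypersurface $\Phi=0$. Since $z$ is a sum of differences of points, $h_w$ is a measurement of degree zero. The squared distances of $\pi_w(p)$ are measurements of degree one.

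**Lemma V.2.**

- (a) No $\beta_w$ is identically zero. Moreover, $\pi_w\circ\pi_{w'}=\pi_{w'}$, and the Jacobian of $\pi_w$ has corank at most one.
- (b) Let $g$ be a polynomial in the positions with $g\circ\pi_w\equiv0$ for some $w$. Then $g$ vanishes whenever two marked points coincide. In particular, $g\equiv0$ if $g$ omits some marked vertex.

*Proof:* Take $i,j\in T$ and $w$ such that exactly one of $i,j$ lies in $\{w,w+1\}$. Every $w$ occurs in this way for some pair, and every pair occurs for some $w$.

Let $p^0$ satisfy $p_i^0=p_j^0$ and be otherwise generic. Then $z$ is a combination of distinct generic points with at least $N-2\ge3$ nonzero coefficients. It is therefore not parallel to any nonzero $z_{kl}$. Hence $m_{kl}\ne0$ for $\{k,l\}\ne\{i,j\}$.

Obtain $p^\epsilon$ by adding $\epsilon n$ to $p_w^0$ and $p_{w+1}^0$, where $n$ is a unit vector orthogonal to $z$. The $(i,j)$ term of $\Phi$ is zero, and that of $\beta_w$ is $\pm\epsilon^{-2}$. All other terms stay bounded as $\epsilon\to0$. Thus $\beta_w\not\equiv0$, and
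$$\pi_w(p^\epsilon)\to p^0.\tag{8}$$

Shifts preserve every $\beta_w$, and $\Phi\circ\pi_{w'}=0$. This gives $\pi_w\circ\pi_{w'}=\pi_{w'}$. The configuration $p$ is recovered smoothly from $\pi_w(p)$ and the single number $h_w(p)$, which gives the corank bound.

For (b), the composition identity shows that $g\circ\pi_w\equiv0$ for all $w$. By (8), $g(p^0)=0$. Such points $p^0$ are dense in $\{p_i=p_j\}$. ∎

By Lemma V.2(b), $c\circ\pi_w$ is a well-defined nonzero measurement for every constraint $c$. Define the *defect* of a marked graph by
$$\operatorname{def}(\mathcal G)=|\mathcal G|-\operatorname{rank}\{\nabla(c\circ\pi_w):c\in\mathcal G\},$$
using the generic rank. Since $c\circ\pi_{w'}=(c\circ\pi_w)\circ\pi_{w'}$, the rank for $w'$ is at most the rank for $w$. By symmetry, the defect does not depend on $w$.

**Lemma V.3.** There is a minimally weakly rigid marked graph of defect at least $K+2$.

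*Proof:* Put $h=h_1$ and $\pi=\pi_1$. The derivative of $h$ along the $1$-shift is one, so $\nabla h\ne0$. Extend $h$ to a basis on $T$ by squared distances $X_1,X_2,\dots$. There are at least $K+2$ of these. The list $h,hX_1,hX_2,\dots$ is also a basis. Replacing its members by gadgets gives a minimally weakly rigid graph.

Consider the gadget of $f=hX_j$, and let $R$ be the matrix of gradients of its constraints. Let $p^0=\pi(p)$ with $p$ generic. By Lemma V.2(b), $R$ is continuous at $p^0$, and $\nabla f=X_j\nabla h\ne0$ there.

Choose generic configurations $p^n\to p^0$. At each of them, $\nabla f$ lies in the row space of $R$. So there are unit vectors $\omega_n$ and scalars $\mu_n$ with
$$\omega_n^\top R(p^n)=\mu_n\nabla f(p^n).$$
The $\mu_n$ are bounded. Passing to a subsequence gives $\omega^\top R(p^0)=\mu\nabla f(p^0)$ with $\omega\ne0$.

Since $f\circ\pi\equiv0$, the chain rule shows that $\omega$ is a dependency among the gradients $\nabla(c\circ\pi)$ of this gadget. Different gadgets give dependencies with disjoint supports. ∎

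### C. The Nonexistence Theorem

In the next two lemmas, $\mathcal G=\mathcal C\cup\mathcal H$ is the conclusion of a valid rule whose premises $\mathcal G_\nu=\mathcal C^\nu\cup\mathcal H_\nu$ are minimally weakly rigid. We assume that $\mathcal H$ has at most $K$ vertices and at most $K$ constraints. We also assume that $\mathcal G$ is marked and that $\operatorname{def}(\mathcal G)\ge K+2$.

**Lemma V.4.** All marked vertices lie in the vertex set $U$ of $\mathcal C$, and no $\kappa_\nu$ identifies two of them. Thus every premise is a marked graph.

*Proof:* Since $|\mathcal H|\le K$, the gradients $\nabla(c\circ\pi_w)$ with $c\in\mathcal C$ have rank at most $|\mathcal C|-2$. The Jacobian of $\pi_w$ has corank at most one. Hence the gradients $\nabla c$, $c\in\mathcal C$, are dependent at $\pi_w(p)$ for generic $p$.

Clear the denominators of these rows to obtain a polynomial matrix. By Lemma V.2(b), all its minors of order $|\mathcal C|$ vanish whenever two marked points coincide.

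If a marked vertex is not in $U$, these minors vanish identically. This contradicts the independence of the constraints of $\mathcal G$.

If $\kappa_\nu$ identifies two marked vertices, take a generic configuration of $\mathcal G_\nu$ and place each $b\in B$ at the position of $\kappa_\nu(b)$. The rows of $\mathcal C$ are dependent there. Adding the columns of identified vertices shows that the rows of $\mathcal C^\nu$ are dependent. This contradicts the minimal weak rigidity of $\mathcal G_\nu$. ∎

**Lemma V.5.** Some premise satisfies $\operatorname{def}(\mathcal G_\nu)\ge\operatorname{def}(\mathcal G)$.

*Proof:* Let $\rho=\max_\nu\operatorname{def}(\mathcal G_\nu)$. Choose $w$ with $w,w+1\notin B$, and put $\pi=\pi_w$. Then $c\circ\pi=c$ for every constraint of $\mathcal H$ or of any $\mathcal H_\nu$. For $c\in\mathcal C$, put $\varphi_c=c\circ\pi$. By Lemma V.4, $\varphi_c^\nu=c^\nu\circ\pi$.

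Choose $d+1$ vertices of $T\setminus B$. Let $\ell_1,\dots,\ell_J$ be the squared distances of all pairs in $U$ that contain a chosen vertex. For integer matrices $A$ and $A'$ of sizes $|\mathcal C|\times\rho$ and $\rho\times J$, define
$$\psi_c=\varphi_c\prod_{j=1}^J\ell_j^{(AA')_{cj}},\qquad \Psi=(\psi_c)_{c\in\mathcal C}.$$

We show that $A,A'$ can be chosen so that every $\Psi^\nu\cup\mathcal H_\nu$ is a basis. Fix $\nu$ and a generic configuration of $\mathcal G_\nu$. Let $W$ be the space of covectors annihilating rigid motions, modulo the span of the rows of $\mathcal H_\nu$. Since $\mathcal G_\nu$ is a basis, $\dim W=|\mathcal C|$.

The logarithmic gradients of the $\varphi_c^\nu$ span a subspace of $W$ of codimension $\operatorname{def}(\mathcal G_\nu)\le\rho$. The logarithmic gradients of the $\ell_j^\nu$ span all of $W$. Indeed, these distances make $U^\nu$ rigid, so their gradients span every row of $\mathcal C^\nu$.

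A square matrix of corank at most $\rho$ can be made invertible by adding a matrix of rank at most $\rho$. Hence the determinant in $W$ of the vectors
$$\frac{\nabla\varphi_c^\nu}{\varphi_c^\nu}+\sum_j(AA')_{cj}\frac{\nabla\ell_j^\nu}{\ell_j^\nu},\qquad c\in\mathcal C,$$
is a nonzero real polynomial in the entries of $A$ and $A'$. Choose integer entries at which these finitely many polynomials, one for each $\nu$, are all nonzero. Then every $\Psi^\nu\cup\mathcal H_\nu$ is a basis.

The denominators in $\Psi$ remain nonzero under each $\kappa_\nu$. Those of $\pi$ involve only marked vertices, which stay distinct. The denominator of $c^\nu$ remains nonzero after composition with $\pi$, by Lemma V.2(b). Also, no $\ell_j^\nu$ is zero.

Lemma V.1 now shows that $\Psi\cup\mathcal H$ is a basis. Its matrix of logarithmic gradients differs from that of $(c\circ\pi)_{c\in\mathcal G}$ by a matrix of rank at most $\rho$. Therefore $\operatorname{def}(\mathcal G)\le\rho$. ∎

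**Theorem V.1.** Let $d\ge3$. Take any finite set of valid local rules and any finite set of minimally weakly rigid base graphs. Then some minimally weakly rigid graph in $\mathbb R^d$ cannot be obtained from the base graphs by these rules.

*Proof:* Let $K$ bound the numbers of vertices and constraints of the graphs $\mathcal H$ in the rules. Choose an even $N\ge2K+2d+2$ larger than the number of vertices of every base graph. Take the marked graph of Lemma V.3.

Suppose it has a derivation. All graphs in the derivation are minimally weakly rigid, since the rules are valid. By Lemmas V.4 and V.5, a marked conclusion of defect at least $K+2$ has a marked premise of defect at least $K+2$. Following such premises backward, we reach a base graph with $N$ distinct marked vertices. This contradicts the choice of $N$. ∎

## VI. UNDECIDABILITY OF THE VALIDITY OF A RULE

We use the following negative solution of Hilbert's tenth problem over $\mathbb Q(t)$.

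**Lemma VI.1 (Denef [20]).** No algorithm decides whether a polynomial equation in several unknowns, with coefficients in $\mathbb Z[t]$, has a solution in $\mathbb Q(t)$.

**Theorem VI.1.** For each fixed $d\ge3$, no algorithm decides whether a local rule is valid in $\mathbb R^d$. This holds already for rules with one premise that delete some edges and add new vertices and constraints.

*Proof:* By introducing unknowns for products, convert the given equation to a quadratic system
$$x^\top Q_j(t)\,x=0\quad(1\le j\le n),\qquad x=(1,x_1,\dots,x_k)^\top.\tag{9}$$
The matrices $Q_j$ have entries in $\mathbb Z[t]$ and are indexed from $0$. Include among them the matrices $e_0e_i^\top-e_ie_0^\top$ for $1\le i\le k$, where $e_0,\dots,e_k$ are the standard unit vectors. This does not change the solutions. We construct a rule that is invalid exactly when (9) is solvable in $\mathbb Q(t)$.

*The rule.* Take a minimally rigid graph $\mathcal L$ with edges only, on a set $B$ of at least $d+1$ vertices. Choose it to contain the triangle $123$ and at least $2k+2$ further edges. Denote the squared lengths of $2k+2$ such edges by $\xi_0,\dots,\xi_k,\eta_0,\dots,\eta_k$. Put
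$$t=z_{21}^\top z_{31}/\|z_{21}\|^2.$$
Let $\mathcal H_1$ be $\mathcal L$ without the $\eta$-edges, and let $\kappa_1$ be the identity.

To form $\mathcal H$, delete the $\xi$-edges from $\mathcal H_1$. Add new vertices $y_1,\dots,y_n$, each joined by edges to the vertices $1,\dots,d$. Define
$$c_j=\frac{\|z_{y_j1}\|^2}{\|z_{21}\|^2},\qquad M=\sum_jc_jQ_j(t),\qquad \zeta=(\xi_0,\eta_1,\dots,\eta_k)^\top.$$
Finally, add gadgets for the $k+1$ entries of
$$(\eta_0,-\xi_1,\dots,-\xi_k)^\top+M\zeta.$$
These entries are nonconstant measurements of degree one, so the rule is computable by Theorem III.1. The rule increases the number of constraints by exactly $d$ per new vertex. Hence, for a minimally weakly rigid premise, the conclusion is minimally weakly rigid exactly when it is weakly rigid.

*The motions of the conclusion.* Let the premise be minimally weakly rigid on $U$. After the $\xi$-edges are deleted, its motions modulo rigid motions are parametrized by $\dot\xi\in\mathbb R^{k+1}$. They satisfy $\dot\eta=\Lambda\dot\xi$ for a matrix $\Lambda$ over $\mathbb F=\mathbb Q(p|_U)$.

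In the conclusion, $t$ and all $c_j$ are stationary. So the conclusion fails to be weakly rigid exactly when
$$\dot\eta=\Lambda\dot\xi,\qquad \dot\eta_0+(M\dot\zeta)_0=0,\qquad \dot\xi_i=(M\dot\zeta)_i\quad(1\le i\le k)\tag{10}$$
has a solution with $\dot\xi\ne0$.

*A solution of (9) makes the rule invalid.* Let $x$ solve (9) over $\mathbb Q(t)$. Take as context the gadgets for
$$\eta_0-\sum_{i=1}^kx_i\xi_i,\qquad \eta_i-x_i\xi_0\quad(1\le i\le k).$$
Modulo the rows of $\mathcal H_1$, the gradients of these measurements are those of the $\eta$-edges. So the premise is minimally weakly rigid.

Set $\dot\xi_0=1$ and $\dot\xi_i=(Mx)_i$ for $i\ge1$. Then $\dot\zeta=x$, and
$$\dot\eta_0+(Mx)_0=x^\top Mx=0.$$
Thus (10) has a nonzero solution, and the rule is invalid.

*An invalid rule gives a solution of (9).* Suppose (10) has a nonzero solution in some context with a minimally weakly rigid premise. After substituting $\dot\eta=\Lambda\dot\xi$, it is a square system in $\dot\xi$ whose determinant lies in $\mathbb F[c_1,\dots,c_n]$. The vertices $y_j$ are outside the context, so the $c_j$ are algebraically independent over $\mathbb F$. The determinant therefore vanishes identically.

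For each $j$, we may consequently take $M=\epsilon Q_j$ and solve (10) over the Laurent series field $\mathbb F((\epsilon))$. The last $k$ equations have coefficient matrix $I+O(\epsilon)$ in $\dot\xi_1,\dots,\dot\xi_k$. A nonzero solution thus has $\dot\xi_0\ne0$, and we normalize $\dot\xi_0=1$. Put
$$x=(1,\Lambda_{10},\dots,\Lambda_{k0})^\top,\qquad x'=(1,\Lambda_{01},\dots,\Lambda_{0k})^\top.$$
Then $\dot\zeta=x+O(\epsilon)$, and $\dot\xi_i=\epsilon(Q_jx)_i+O(\epsilon^2)$ for $i\ge1$. The remaining equation becomes
$$\Lambda_{00}+\epsilon\,x'^\top Q_jx+O(\epsilon^2)=0.$$
Hence $x'^\top Q_jx=0$ for all $j$. The skew-symmetric matrices included in (9) force $x'=x$. So $x$ solves (9) over $\mathbb F$.

The function $t$ is affine and nonconstant in the first coordinate of $p_3$. Therefore $\mathbb F$ is purely transcendental over $\mathbb Q(t)$, generated by the other coordinates. Specialize those coordinates to rational numbers at which the denominators of $x$ remain nonzero. This gives a solution of (9) in $\mathbb Q(t)$.

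An algorithm for validity would thus contradict Lemma VI.1. ∎

Invalid rules can be listed by searching through contexts and computing ranks. This gives the following consequence.

**Corollary VI.1.** For $d\ge3$, the set of valid local rules is not recursively enumerable.

## VII. CONCLUSIONS

We have obtained four results for generic frameworks in dimension at least three. Subtended angles on auxiliary vertices, with at most one distance, impose any nonconstant homogeneous rational function of the squared distances over $\mathbb Q$. The gradient law of weak rigidity theory locally stabilizes any independent family of such constraints. Minimally weakly rigid graphs are not generated from finitely many base graphs by finitely many valid local rules, even with vertex splitting and several premises. Lastly, validity of a single rule is undecidable.

The universality and convergence statements are local, and we have not tried to minimize the number of auxiliary agents. Theorem V.1 does not address constructions that glue two graphs of unbounded size or pass through graphs that are not minimally weakly rigid. The proofs need $d\ge3$ and angles whose legs are not edges. They make no claim about the plane or about graphs with distance constraints only.

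## REFERENCES

[1] M.-C. Park, H.-K. Kim, and H.-S. Ahn, "Rigidity of distance-based formations with additional subtended-angle constraints," in *Proc. ICCAS*, 2017.

[2] S.-H. Kwon, M. H. Trinh, K.-H. Oh, S. Zhao, and H.-S. Ahn, "Infinitesimal weak rigidity, formation control of three agents, and extension to 3-dimensional space," arXiv:1803.09545.

[3] S.-H. Kwon and H.-S. Ahn, "Generalized weak rigidity: Theory, and local and global convergence of formations," *Systems & Control Letters*, 2020; arXiv:1809.02562.

[4] L. Chen and M. Cao, "Angle rigidity for multiagent formations in 3-D," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[5] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Weak rigidity theory and its application to formation stabilization," *SIAM J. Control Optim.*, vol. 56, 2018.

[6] S.-H. Kwon, Z. Sun, B. D. O. Anderson, and H.-S. Ahn, "Hybrid distance-angle rigidity theory with signed constraints and its applications to formation shape control," arXiv:1912.12952.

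[7] C. Wan, "Signed dihedral-angle rigidity of three-dimensional graphs," arXiv:2612.40483.

[8] T.-S. Tay and W. Whiteley, "Generating isostatic frameworks," *Structural Topology*, vol. 11, 1985.

[9] W. Whiteley, "Vertex splitting in isostatic frameworks," *Structural Topology*, vol. 16, 1990.

[10] A. Nixon and E. Ross, "One brick at a time: A survey of inductive constructions in rigidity theory," arXiv:1203.6623.

[11] J. Cruickshank, "On spaces of infinitesimal motions and Henneberg extensions," arXiv:1305.0165.

[12] "A deterministic polynomial time algorithm for generic rigidity in 3 dimensions," arXiv:2612.38174.

[13] T. Eren, W. Whiteley, A. S. Morse, P. N. Belhumeur, and B. D. O. Anderson, "Sensor and network topologies of formations with direction, bearing, and angle information between agents," in *Proc. IEEE CDC*, 2003.

[14] S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam, and D. Urizar, "Angular constraints on planar frameworks," arXiv:2403.16145.

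[15] A. B. Kempe, "On a general method of describing plane curves of the nth degree by linkwork," *Proc. London Math. Soc.*, vol. 7, 1876.

[16] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, pp. 1051–1107, 2002.

[17] Z. Abel, E. D. Demaine, M. L. Demaine, S. Eisenstat, J. Lynch, and T. B. Schardl, "Who needs crossings?: Noncrossing linkages are universal, and deciding (global) rigidity is hard," arXiv:2510.17737.

[18] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, pp. 279–289, 1978.

[19] N. White and W. Whiteley, "The algebraic geometry of stresses in frameworks," *SIAM J. Algebraic Discrete Methods*, vol. 4, 1983.

[20] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, pp. 391–399, 1978.
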